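\documentclass[11pt,a4paper]{llncs}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{enumerate}

\newcommand{\lfp}{\operatorname{\sf lfp}}
\newcommand{\gfp}{\operatorname{\sf gfp}}
\newcommand{\GL}{\operatorname{GL}}
\newcommand{\CGL}{\operatorname{CGL}}
\newcommand{\Ex}{\operatorname{\mathbb{E}}}
\newcommand{\Ent}{\operatorname{\mathbb{H}}}

\begin{document}

\pagestyle{plain}

\title{The Cost of Translating between the Stable and the Maximally Circular
Stable Semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\institute{}

\maketitle

\begin{abstract}
In \cite{Hit05}, the maximally circular stable semantics was obtained from the
stable semantics by replacing least with greatest fixed points, and the two
were shown to have closely analogous theories. For finite ground normal
programs they also describe the same families of models. We show that the
analogy does not extend to program size. In each direction, and for every
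$\varepsilon>0$, there are programs with $n$ atoms and size $O(n)$ all of whose
translations over the same atoms have at least $2^{(1-\varepsilon)n}$ clauses.
For size $O(n^{1+\varepsilon})$ the bound becomes
$2^{n-O(n\log\log n/\log n)}$, while $2^{n-\Omega(n/\log n)}$ clauses always
suffice at this size. If new atoms are admitted, then some programs of size $S$
need $S/(\log S)^{3+o(1)}$ of them for a translation of polynomial size, and
$O(S\log S)$ always suffice. The lower bounds are unconditional, and they hold
even if the translation may have additional models.
\end{abstract}

\section{Introduction}

A semantics for logic programs has to decide what becomes of atoms which
support each other in a circle. The stable semantics \cite{GL88} makes them
false: a set of atoms is stable if it is the least fixed point associated with
its own reduct. Fages \cite{Fag94} expressed this preference by a level mapping
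on the true atoms, and Hitzler and Wendt \cite{HW05} turned level mappings into
a general method for comparing semantics. Hitzler \cite{Hit05} then studied the
opposite preference. His maximally circular stable models, or \emph{maxstable}
models, are the greatest fixed points associated with their reducts, and are
characterized by a level mapping on the false atoms. He showed that the main
relationships surrounding the stable semantics have counterparts for the new
one, but remarked in two footnotes that the correspondence falls short of a
duality.

We ask how far this correspondence can be strengthened. On a finite set of
atoms, both semantics describe exactly the antichains of interpretations. So a
program written for one of them can always be rewritten for the other, by
listing its models. One may hope that the close analogy between the two leads
to a more economical rewriting. We will see that, for finite ground normal
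programs, it does not.

Without new atoms, listing the models is nearly the best possible method. In
both directions, programs with $n$ atoms and size $O(n)$ can require
$2^{(1-\varepsilon)n}$ clauses. For programs of size $O(n^{1+\varepsilon})$ we
determine the second-order term of the exponent up to a factor
$O(\log\log n)$.

New atoms help only if there are very many of them. For $0<\varepsilon<1$ and
large $S$, there are programs of size at most $S$ which require
$2^{S^{\varepsilon/4}}$ clauses even when $S^{1-\varepsilon}$ new atoms are
available, and polynomial size requires $S/(\log S)^{3+o(1)}$ new atoms in the
worst case. Writing down a level mapping in binary takes $O(S\log S)$ new
atoms, and is therefore optimal up to logarithmic factors. The same lower
bounds follow for a problem which concerns the stable semantics alone, namely
the translation of normal programs into tight normal programs. None of these
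results assumes a complexity-theoretic conjecture, or that the translation is
modular or efficiently computable.

The paper is organized as follows. Section \ref{sec:prelim} fixes notation and
collects the known results which we use. Sections \ref{sec:one} and
\ref{sec:two} prove the lower bounds without new atoms, one for each direction,
and Section \ref{sec:upper} proves the corresponding upper bound. Section
\ref{sec:new} treats new atoms. In Section \ref{sec:dual} we show that the cost
over the same atoms remains exponential if models are to be complemented, as a
duality would suggest. We close with related work and open questions.

\section{Preliminaries and Notation}\label{sec:prelim}

A \emph{program} over a finite set $V$ of atoms is a finite set of clauses
$a\gets B,\lnot N$, where $a\in V$ and $B,N\subseteq V$. Here $B$ stands for the
conjunction of its atoms and $\lnot N$ for the conjunction of the negations of
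the atoms in $N$. We call $B$ the \emph{positive} and $N$ the \emph{negative
body}. The \emph{size} of a program is the number of occurrences of atoms in
it. Interpretations are subsets of $V$. Logarithms are binary, and $\Ent$
denotes Shannon entropy.

The \emph{reduct} $P/M$ consists of the clauses $a\gets B$ for which $P$
contains some $a\gets B,\lnot N$ with $N\cap M=\emptyset$. Its immediate
consequence operator is $T^+_{P/M}$. Following \cite{Hit05}, we set
$$\GL_P(M)=\lfp\big(T^+_{P/M}\big),\qquad
\CGL_P(M)=\gfp\big(T^+_{P/M}\big).$$
The fixed points of $\GL_P$ are the \emph{stable} models of $P$, and those of
$\CGL_P$ are its \emph{maxstable} models. Both operators are antitonic, so in
both cases the models form an antichain. A program is \emph{tight} if the graph
leading from heads to positive body atoms is acyclic, and \emph{negative} if
all positive bodies are empty. For tight $P$, each $T^+_{P/M}$ has only one
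fixed point, so the two semantics agree.

\begin{definition}
A \emph{direction} is a choice of one of the two semantics as \emph{source} and
of the other as \emph{target}. Let $P$ be a program over $V$, and $Q$ a program
over $V'\supseteq V$. The elements of $V'\setminus V$ are called \emph{new
atoms}. We call $Q$ a \emph{weak translation} of $P$ if each source model of
$P$ equals $M\cap V$ for some target model $M$ of $Q$. It is a
\emph{translation} if, in addition, every such set $M\cap V$ is a source model
of $P$.
\end{definition}

Our lower bounds will hold for weak translations, and our upper bounds for
translations.

\subsection*{Some Results}

Part (i) of the following theorem is due to Fages \cite{Fag94}, and part (ii)
is \cite[Definition 4 and Theorem 6]{Hit05}.

\begin{theorem}\label{theo:levels}
Let $P$ be a program over $V$ and $M\subseteq V$.
\begin{enumerate}[(i)]
\item $M$ is stable if and only if it is a classical model of $P$ and there is
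$l:V\to\mathbb{N}$ such that each $a\in M$ heads a clause $a\gets B,\lnot N$
whose body is true in $M$ and which has $l(b)<l(a)$ for all $b\in B$.
\item $M$ is maxstable if and only if each $a\in M$ heads a clause whose body is
true in $M$, and there is $l:V\to\mathbb{N}$ such that each clause
$a\gets B,\lnot N$ with $a\notin M$ and $N\cap M=\emptyset$ has some
$b\in B\setminus M$ with $l(b)<l(a)$.
\end{enumerate}
\end{theorem}

We say that $M$ is \emph{blocked at} $a$ in a program $Q$ if $M$ meets the
negative body of every clause of $Q$ with head $a$.

\begin{lemma}\label{lem:first}
Let $Q$ be a program over $V$.
\begin{enumerate}[(i)]
\item For each stable model $M\neq\emptyset$, there is a clause $a\gets\lnot N$
in $Q$ with $N\cap M=\emptyset$. Every stable model of $Q$ meets $N\cup\{a\}$.
\item Each maxstable model $M\neq V$ is blocked at some atom. If a maxstable
model $I$ contains $a$, then some clause with head $a$ has a negative body
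disjoint from $I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Theorem \ref{theo:levels} to a true atom of least level for (i), and to a
false atom of least level for (ii). The second statements hold because stable
models are classical models and maxstable models are supported.
\qed
\end{proof}

There are two standard ways of translating. The first lists the models, as in
\cite{MTT97}. The second encodes the levels, as in \cite{BD94,Jan06}.

\begin{proposition}\label{prop:standard}
Fix a direction, and let $P$ be a program of size $S\geq 2$ over the $n$ atoms
occurring in it. Let $\mathcal{F}$ be its family of source models.
\begin{enumerate}[(i)]
\item $P$ has a negative translation without new atoms and with at most
$\max(1,n|\mathcal{F}|)$ clauses.
\item $P$ has a negative translation of size $O(S\log S)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) If $\mathcal{F}$ is empty, take a clause $a\gets\lnot a$. Otherwise take the
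clauses $a\gets\lnot(V\setminus M)$ for $a\in M\in\mathcal{F}$. Both operators
then map $I$ to $\bigcup\{M\in\mathcal{F}\mid I\subseteq M\}$. Since
$\mathcal{F}$ is a nonempty antichain, the fixed points are its members.

(ii) In Theorem \ref{theo:levels} we may assume that all levels are below $n$.
The conditions on $M$ and $l$ can then be checked by a Boolean circuit of size
$O(S\log S)$. With a variable for each gate, we obtain a formula in conjunctive
normal form of size $O(S\log S)$ whose models project onto $\mathcal{F}$. For
each variable $v$, take $v\gets\lnot v'$ and $v'\gets\lnot v$ with a new atom
$v'$. For each conjunct take $f\gets\lnot f,\lnot N$, where $f$ is new and $N$
contains $v$ for each positive literal $v$ and $v'$ for each negative literal
$\lnot v$ of the conjunct. The stable, and hence the maxstable, models of this
program correspond to the models of the formula.
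\qed
\end{proof}

Both of our main constructions use the following objects. For a parameter
$h\geq 1$, a \emph{block} is a set of $2h$ atoms, and different blocks are
disjoint. A \emph{half} of a block is a subset with $h$ elements, and a
\emph{majority} is a subset with $h+1$ elements. Within a block, every half
meets every majority, and \emph{the union of two different halves contains a
majority}. We write
$$\lambda=\binom{2h}{h}\geq\frac{4^h}{2h+1},\qquad
\varepsilon_h=\frac{6+\log(2h+1)}{2h}.$$
If $h\geq 2$ and $2hp^2\leq n\leq(2h+2)p^2$, then
\begin{equation}\label{eq:estimate}
\log\lambda^{(1-2/h)p^2}\geq\big(2h-4-\log(2h+1)\big)p^2
\geq(1-\varepsilon_h)n.
\end{equation}

\section{From Maxstable to Stable Models}\label{sec:one}

By Lemma \ref{lem:first}, a nonempty stable model needs a clause without
positive body to start its derivation. We construct many maxstable models of
which only few can share such a clause.

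\begin{definition}
The program $P_1(h,p)$ has blocks $X_{\alpha\beta}$ and further atoms
$g_{\alpha\beta}$, $u_\alpha$, $v_\beta$ and $z$, where
$1\leq\alpha,\beta\leq p$. Its clauses are as follows, with $H$ ranging over the
halves and $E$ over the majorities of $X=X_{\alpha\beta}$.
\begin{align*}
&g_{\alpha\beta}\gets z,\lnot H &&
 z\gets g_{11},g_{12},\dots,g_{pp}\\
&x\gets z,\lnot H\quad(x\in X\setminus H) &&
 x\gets u_\alpha,v_\beta,\lnot z,\lnot(X\setminus E)\quad(x\in E)\\
&u_\alpha\gets z &&
 u_\alpha\gets\lnot\{u_{\alpha'}\mid\alpha'\neq\alpha\}\\
&v_\beta\gets z &&
 v_\beta\gets\lnot\{v_{\beta'}\mid\beta'\neq\beta\}
\end{align*}
A \emph{long set} consists of one half of each block and all atoms outside the
blocks. The \emph{short sets} of the block $X_{\alpha\beta}$ are the sets
$E\cup\{u_\alpha,v_\beta\}$, where $E$ is a majority of it.
\end{definition}

\begin{proposition}\label{prop:one}
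All long and all short sets are maxstable models of $P_1(h,p)$.
\end{proposition}

\begin{proof}
Let $I$ be long. A clause containing $\lnot H$ survives in the reduct exactly if
$H$ is the false half of its block, and clauses containing $\lnot z$ are
deleted. So no atom outside $I$ heads a clause of the reduct, while every atom
in $I$ heads one with body in $I$. The greatest fixed point is therefore $I$.

Let $M=E\cup\{u_\alpha,v_\beta\}$ be short. Every half of $X_{\alpha\beta}$
meets $E$, so $g_{\alpha\beta}$ heads no clause of the reduct. Hence $z$ is not
in the greatest fixed point, and we may disregard all clauses of the reduct in
which $z$ occurs. There remain the facts $u_\alpha$ and $v_\beta$, the clauses
$x\gets u_\alpha,v_\beta$ for $x\in E$, and clauses for atoms of other blocks.
Each of the latter has a body atom which heads no remaining clause. The
greatest fixed point is therefore $M$.
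\qed
\end{proof}

\begin{lemma}\label{lem:one}
Let $Q$ be a program over the atoms of $P_1(h,p)$. If its stable models include
a fraction $\varrho$ of the long sets, and all short sets of $b$ of the blocks,
then $Q$ has at least $\varrho\lambda^{b-p}$ clauses.
\end{lemma}

\begin{proof}
Assign to each long stable model a clause $a\gets\lnot N$ as in Lemma
\ref{lem:first}(i), and fix one such clause. The atom $a$ occurs in short sets
of at most $p$ blocks. Let $X$ be one of the at least $b-p$ blocks whose short
sets are all stable and avoid $a$. Suppose that long sets $I$ and $I'$ are both
assigned to the clause and differ on $X$. Then $I\cup I'$ contains a short set
of $X$. This is a stable model disjoint from $N\cup\{a\}$, which is impossible.
So the long sets assigned to the clause agree on at least $b-p$ blocks, and
make up at most a fraction $\lambda^{p-b}$ of all long sets.
\qed
\end{proof}

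\begin{theorem}\label{theo:one}
Let $h\geq2$ and $p\geq\max(3,h)$, and let $n$ be the number of atoms of
$P_1(h,p)$. This program has size $O(h4^hn)$, and each of its weak translations
from maxstable to stable semantics without new atoms has at least
$2^{(1-\varepsilon_h)n}$ clauses.
\end{theorem}

\begin{proof}
We have $n=(2h+1)p^2+2p+1\leq(2h+2)p^2$, and the size is $O(h^24^hp^2)$.
Proposition \ref{prop:one} and Lemma \ref{lem:one} give the lower bound
$\lambda^{p^2-p}\geq\lambda^{(1-2/h)p^2}$. Now use (\ref{eq:estimate}).
\qed
\end{proof}

\section{From Stable to Maxstable Models}\label{sec:two}

The opposite direction is not obtained by symmetry. Being blocked at $a$ is a
condition on all clauses with head $a$ together, and a translation may
distribute the models among the $n$ atoms at which they could be blocked. We
need a family which stays hard however this is done.

\begin{definition}
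The program $P_2(h,k,\ell,t)$ has $k$ \emph{groups} of $\ell$ blocks each. Its
further atoms are $z$, the \emph{selectors} $y_{G,0},\dots,y_{G,t}$ of each
group $G$, and the \emph{guards} $g_X$, $g_G$ and $g_{G,j}$, for blocks $X$,
groups $G$ and $1\leq j\leq t$. Its clauses are as follows, with $H$ ranging
over the halves and $E$ over the majorities of $X$.
\begin{enumerate}[(a)]
\item $g_X\gets\lnot H$, \quad $g_G\gets\{g_X\mid X\in G\}$, \quad
$g_{G,j}\gets g_G$, \quad $g_{G,j}\gets\lnot y_{G,j}$,\\
$z\gets\{g_{G,j}\mid G\text{ a group}\}$ for each $j$.
\item $x\gets\lnot g_X,\lnot(X\setminus E)$ for $x\in E$, \quad
$y_{G,j}\gets\lnot g_{G,j}$.
\item $g\gets z$ for each guard $g$, \quad
$x\gets z,\lnot H$ for $x\in X\setminus H$,\\
$x\gets y_{G,0}$ for $x\in X\in G$,\\
$y_{G,i}\gets z,\lnot y_{G,i'}$ for distinct $i,i'\in\{0,\dots,t\}$.
\end{enumerate}
Let $1\leq j\leq t$ and let $\mathcal{W}$ be a set of groups. A
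\emph{$(j,\mathcal{W})$-long set} consists of $z$, all guards, and the following
atoms.
\begin{itemize}
\item For $G\in\mathcal{W}$, all atoms in the blocks of $G$, and all selectors
of $G$ except $y_{G,j}$.
\item For $G\notin\mathcal{W}$, one half of each block of $G$, and all selectors
of $G$ except $y_{G,0}$.
\end{itemize}
Let $E_1,\dots,E_t$ be majorities of blocks $X_1,\dots,X_t$ which lie in
pairwise different groups $G_1,\dots,G_t$. The \emph{short set}
$M(E_1,\dots,E_t)$ consists of the atoms in the $E_j$, the selectors
$y_{G_j,j}$, and all guards other than the $g_{X_j}$, $g_{G_j}$ and
$g_{G_j,j}$.
\end{definition}

The program has $(2h+1)k\ell+2k(t+1)+1$ atoms and size $O(h^24^hk\ell+kt^2)$.

\begin{proposition}\label{prop:two}
All long and all short sets are stable models of $P_2(h,k,\ell,t)$.
\end{proposition}

\begin{proof}
Let $I$ be $(j,\mathcal{W})$-long. The clauses (b) are deleted in the reduct.
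The clauses (a) derive $g_{G,j}$ for every group $G$: as a fact if
$G\in\mathcal{W}$, and through the $g_X$ and $g_G$ otherwise. So they derive
$z$, after which (c) derives the rest of $I$. A selector outside $I$ heads no
clause of the reduct. A block atom $x\notin I$ heads only $x\gets y_{G,0}$, and
here $y_{G,0}\notin I$. So $I$ is the least model of the reduct.

Let $M=M(E_1,\dots,E_t)$. In the reduct, (a) derives all guards in $M$, and (b)
yields exactly the block atoms and selectors in $M$ as facts. No $g_{X_j}$ heads
a surviving clause of (a), because $E_j$ meets every half of $X_j$. The
surviving clauses of (a) for $g_{G_j}$, for $g_{G_j,j}$ and for $z$ all have a
body atom outside $M$, and so do all clauses of (c). So $M$ is the least model
of the reduct.
\qed
\end{proof}

Let $Q$ be a program over the same atoms, and fix an atom $a$ as well as $j$
and $\mathcal{W}$. We call a block outside the groups of $\mathcal{W}$
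\emph{rigid} if each of its majorities is the entry $E_j$ of some short set
$M(E_1,\dots,E_t)$ which is blocked at $a$ in $Q$ and whose other entries lie in
groups of $\mathcal{W}$.

\begin{lemma}\label{lem:two}
Suppose that $b$ blocks are rigid, and that a fraction $\varrho$ of the
$(j,\mathcal{W})$-long sets contain $a$ and are maxstable models of $Q$. Then
$Q$ has at least $\varrho\lambda^b$ clauses.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:first}(ii), we can assign to each of these long sets a clause
with head $a$ whose negative body it avoids. Suppose that $I$ and $I'$ are
assigned to the same clause and differ on a rigid block. Then $I\cup I'$
contains a majority $E_j$ of that block. Let $M$ be a short set which rigidity
provides for $E_j$. All atoms of $M\setminus E_j$ belong to every
$(j,\mathcal{W})$-long set, so $M\subseteq I\cup I'$. Thus $M$ avoids the
negative body of the clause, although it is blocked at $a$. This contradiction
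shows that each clause is assigned at most a fraction $\lambda^{-b}$ of the
$(j,\mathcal{W})$-long sets.
\qed
\end{proof}

The next lemma will make almost all blocks rigid while keeping $\mathcal{W}$
small.

\begin{lemma}\label{lem:density}
Let $\mathcal{E}$ be a finite nonempty set, $t\geq1$ and $0<\delta<1$, and let
$\mathcal{A}\subseteq\mathcal{E}^t$ have density greater than $(1+\delta)^{-t}$.
Then there are $j$ and sets $R_i\subseteq\mathcal{E}$ with $|R_i|\leq2$, for
$i\neq j$, such that at least $(1-\delta)|\mathcal{E}|$ elements occur as the
$j$-th entry of a tuple in $\mathcal{A}$ whose $i$-th entry lies in $R_i$ for
all $i\neq j$.
\end{lemma}

\begin{proof}
We use induction on $t$. For $t=1$, note that $1/(1+\delta)\geq1-\delta$. For
$t>1$ and $x\in\mathcal{E}^{t-1}$, let $\varphi(x)$ be the fraction of all
$e\in\mathcal{E}$ with $(x,e)\in\mathcal{A}$. If $\varphi(x)\geq1-\delta$ for
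some $x$, take $j=t$ and $R_i=\{x_i\}$. Otherwise choose $e$ and $e'$
independently and uniformly, and let $\mathcal{A}'$ be the set of all $x$ with
$(x,e)\in\mathcal{A}$ or $(x,e')\in\mathcal{A}$. A given $x$ lies in
$\mathcal{A}'$ with probability
$\varphi(x)(2-\varphi(x))\geq(1+\delta)\varphi(x)$. So for some $e$ and $e'$ the
density of $\mathcal{A}'$ exceeds $(1+\delta)^{-(t-1)}$. Set $R_t=\{e,e'\}$ and
apply the induction hypothesis to $\mathcal{A}'$.
\qed
\end{proof}

\begin{theorem}\label{theo:two}
There is a constant $p_0$ with the following property. Let $h\geq2$,
$p\geq\max(p_0,2^{6h})$ and $t=1+\lceil3h4^h\log p\rceil$, and let $n$ be the
number of atoms of $P_2(h,p,p,t)$. This program has size $O(h4^hn)$, and each
of its weak translations from stable to maxstable semantics without new atoms
has at least $2^{(1-\varepsilon_h)n}$ clauses.
\end{theorem}

\begin{proof}
Since $t=O(p^{1/3}\log^2p)$, we can choose $p_0$ so that $t^2\leq p$. Then
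$2th\leq p$ and $2hp^2\leq n\leq(2h+2)p^2$, and the size is as claimed. With
$\delta=1/(h4^h)$ we also have
$$(1+\delta)^{t-1}\geq2^{\delta(t-1)}\geq p^3>2n.$$

Let $Q$ be a weak translation without new atoms, and let $\mathcal{E}$ be the
set of all majorities of all blocks. At least a fraction
$1-\binom t2/p\geq1/2$ of the tuples in $\mathcal{E}^t$ have their entries in
pairwise different groups, and so define short sets. By Proposition
\ref{prop:two} and Lemma \ref{lem:first}(ii), each short set is blocked at some
atom. Hence there is an atom $a$ such that the tuples whose short sets are
blocked at $a$ have density at least $1/(2n)$.

If $a$ is a selector $y_{G,i}$ with $i\geq1$, let $j_0=i$, and otherwise let
$j_0=1$. By averaging, we can fix the $j_0$-th entry without decreasing the
density. Apply Lemma \ref{lem:density} to the other $t-1$ entries, obtaining
$j\neq j_0$ and sets $R_i$. Let $\mathcal{W}$ consist of the group of the fixed
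entry, the groups of the members of the $R_i$, and the group of $a$ if $a$ is a
block atom or a selector. Then $|\mathcal{W}|\leq2t$, and every
$(j,\mathcal{W})$-long set contains $a$.

At most $2tp\leq p^2/h$ blocks lie in groups of $\mathcal{W}$. At most
$\delta|\mathcal{E}|\leq p^2/h$ majorities are exceptions in Lemma
\ref{lem:density}, and each belongs to one block. All other blocks are rigid.
By Lemma \ref{lem:two}, $Q$ has at least $\lambda^{(1-2/h)p^2}$ clauses, and
(\ref{eq:estimate}) completes the proof.
\qed
\end{proof}

\begin{corollary}\label{cor:same}
Fix a direction and $\varepsilon>0$. Each of the following exists for
infinitely many $n$, with implied constants depending only on $\varepsilon$.
\begin{enumerate}[(i)]
\item A program with $n$ atoms and size $O(n)$ whose weak translations without
new atoms all have at least $2^{(1-\varepsilon)n}$ clauses.
\item A program with $n$ atoms and size $O(n^{1+\varepsilon})$ whose weak
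translations without new atoms all have at least $2^{n-O(n\log\log n/\log n)}$
clauses.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $p$ grow in Theorems \ref{theo:one} and \ref{theo:two}. For (i), fix $h$
with $\varepsilon_h\leq\varepsilon$. For (ii), take
$h=\lfloor\eta\log p\rfloor$ with $\eta=\min(\varepsilon/2,1/6)$.
\qed
\end{proof}

\section{An Upper Bound}\label{sec:upper}

We show next that Corollary \ref{cor:same}(ii) can be improved at most by
removing the factor $\log\log n$. The tool, which we will use again for new
atoms, says that a typical bit of a string of high entropy cannot be predicted
from the other bits by a small disjunctive normal form. It is a variant of a
theorem of Meir and Wigderson \cite{MW19}, in which the number of terms is
bounded instead of their width. A \emph{term} is a conjunction of literals, and
formulas take the values $0$ and $1$.

\begin{lemma}\label{lem:predict}
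Let $Z$ be a random element of $\{0,1\}^K$ with $\Ent(Z)\geq K-d$, and let a
pool of at most $T$ terms be given, where $T\geq2$. For each $i$, let $D_i$ be a
disjunction of terms from the pool which do not contain the $i$-th variable.
Then
$$\frac1K\sum_{i=1}^K\Big|\Ex\big[(-1)^{Z_i}D_i(Z)\big]\Big|
\leq6\left(\frac{(d+1)\log T}{K}\right)^{1/3}.$$
\end{lemma}

\begin{proof}
Let $w=2\lceil\log T\rceil+2\leq6\log T$. We first dispose of wide terms. Start
with $J=\emptyset$. As long as some term of the pool is true at $Z$ and has at
least $w$ variables outside $J$, choose the first such term and add its
variables to $J$. The list $\tau$ of chosen terms is a function of $Z$, and it
determines the final set $J$ and the values of $Z$ on $J$. It has a prefix-free
encoding with $w/2$ bits for each term and one closing bit, so
$\Ent(\tau)\leq1+\Ex|J|/2$. Therefore
$$K-d\leq\Ent(\tau)+\Ent(Z\mid\tau)\leq1+\Ex|J|/2+K-\Ex|J|.$$
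This gives $\Ex|J|\leq2(d+1)$, hence $\Ent(\tau)\leq d+2$ and
$\Ent(Z\mid\tau)\geq K-2(d+1)$.

Now reveal the bits in random order. Let $\rho_1,\dots,\rho_K$ be uniform in
$[0,1]$, independent of each other and of $Z$. Let $F_i$ consist of $\tau$, all
$\rho_j$, and the bits $Z_j$ with $\rho_j<\rho_i$, and let
$\beta_i=\Ex[(-1)^{Z_i}\mid F_i]$. A bit of bias $\beta$ has entropy at most
$1-\beta^2/2$, so the chain rule gives
$$\sum_i\Ex\beta_i^2\leq2\sum_i\big(1-\Ent(Z_i\mid F_i)\big)
=2\big(K-\Ent(Z\mid\tau)\big)\leq4(d+1).$$

Let $\eta=(4(d+1)w/K)^{1/3}$. It suffices to prove the bound $2\eta$, so we may
assume $\eta\leq1$. Let $L_i$ be the event $\rho_i\geq1-\eta/w$. Let $D_i'$
indicate that some term of $D_i$ is true at $Z$ and has all its variables in
$J\cup\{j\mid\rho_j<\rho_i\}$. Both $L_i$ and $D_i'$ are determined by $F_i$. A
true term of $D_i$ has fewer than $w$ variables outside $J$, and the $i$-th
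variable is not among them. Given $Z$ and $L_i$, each of them comes after $i$
with probability at most $\eta/w$. Hence $\Pr[D_i'\neq D_i(Z)\mid L_i]\leq\eta$.
Since $L_i$ is independent of $Z$ and has probability $\eta/w$, we obtain
$$\Big|\Ex\big[(-1)^{Z_i}D_i(Z)\big]\Big|
\leq\eta+\big|\Ex[\beta_iD_i'\mid L_i]\big|
\leq\eta+\Big(\frac w\eta\Ex\beta_i^2\Big)^{1/2}.$$
By concavity, the average over $i$ is at most
$\eta+(4(d+1)w/(\eta K))^{1/2}=2\eta$.
\qed
\end{proof}

\begin{theorem}\label{theo:upper}
There is $\gamma>0$ such that, in either direction, a program with $n$ atoms
and $s\geq2$ clauses has at most $2^{n+1-\gamma n/\log s}$ source models. It
therefore has a translation without new atoms and with at most
$n2^{n+1-\gamma n/\log s}$ clauses.
\end{theorem}

\begin{proof}
For each atom $a$, consider the bodies of the clauses with head $a$, and discard
those containing $\lnot a$. For the stable semantics, discard also those
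containing $a$. For the maxstable semantics, delete $a$ from them instead. Let
$D_a$ be the disjunction of the resulting terms. By Theorem \ref{theo:levels},
a source model contains $a$ if and only if it satisfies $D_a$. Indeed, in the
stable case the clause provided for a true atom $a$ cannot have $a$ in its body.
In the maxstable case the atom $b$ provided for a false atom $a$ differs from
$a$. The other implications hold because stable models are classical models and
maxstable models are supported.

Suppose that there are $2^{n-d}>0$ source models, and let $Z$ be the
characteristic vector of a uniformly chosen one. Take $\gamma=60^{-3}$. If
$d\geq n/2$, we are done. Otherwise the average of $\Pr[Z_a=1]$ over all $a$ is
at least $1/10$, by subadditivity and concavity of entropy. As $D_a(Z)=Z_a$,
Lemma \ref{lem:predict} gives $1/10\leq6((d+1)\log s/n)^{1/3}$, that is,
$d+1\geq\gamma n/\log s$. The last claim follows from Proposition
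\ref{prop:standard}(i).
\qed
\end{proof}

\section{Translations with New Atoms}\label{sec:new}

The arguments of Sections \ref{sec:one} and \ref{sec:two} break down as soon as
a new atom records whether a model is long or short. We therefore translate many
disjoint copies of a program at once. The next theorem shows that a small supply
of new atoms is then of almost no use to a typical copy.

\begin{theorem}\label{theo:elim}
Fix one of the two semantics, and let ``model'' refer to it. Let $\mu$ be a
probability distribution on a family $\mathcal{F}$ of subsets of a set $W$ of
$m\geq1$ atoms. Let $Q$ be a program with at most $s$ clauses, $s\geq1$, over
$K$ disjoint copies $W_1,\dots,W_K$ of $W$ and a set $A$ of at most $r$ further
atoms. Identify $x\in\mathcal{F}^K$ with the set whose part in $W_i$ is $x_i$.
Suppose that for each $x\in\mathcal{F}^K$ there is $c(x)\subseteq A$ such that
$x\cup c(x)$ is a model of $Q$. Then there is a program over $W$ with at most
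$s$ clauses whose models have $\mu$-measure at least $1-24\theta$, where
$$\theta=\left(\frac{(r+1)\,m\log(s+1)}{K}\right)^{1/3}.$$
\end{theorem}

\begin{proof}
Let $c\subseteq A$, $x\in\mathcal{F}^K$ and $1\leq i\leq K$. Call a clause of
$Q$ \emph{active} if its head lies in $W_i$ and all its body literals outside
$W_i$ are true in $x\cup c$. Deleting these literals from the active clauses
gives a program $Q[c,x,i]$, which we regard as a program over $W$. Then $x_i$ is
a model of $Q[c(x),x,i]$. To see this, restrict to $W_i$ the level mapping which
Theorem \ref{theo:levels} provides for $x\cup c(x)$. A clause with head in $W_i$
and true body is active, and a false body literal of an active clause lies in
$W_i$, so the conditions of that theorem are inherited.

Write $\Gamma$ for $\GL$ or $\CGL$, according to the semantics. For
$M\in\mathcal{F}$, consider two properties of a program $R$ over $W$:
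$$\Pi^1_M:\ M\subseteq\Gamma_R(M),\qquad\qquad
\Pi^2_M:\ \Gamma_R(M)\not\subseteq M.$$
The set $M$ is a model of $R$ if and only if $\Pi^1_M$ holds and $\Pi^2_M$
fails. Both properties are preserved when clauses are added. Moreover, $R$ has
a subprogram with at most $m$ clauses and the same value $\Gamma_R(M)$. For each
atom of a least fixed point keep a clause which first derives it, and for each
atom of a greatest fixed point keep a clause which supports it there. So
$Q[c,x,i]$ has either property if and only if some set of at most $m$ active
clauses, with the literals outside $W_i$ deleted, has it. There are at most
$T=(s+1)^m$ sets of at most $m$ clauses of $Q$.

Choose $U^0,U^1\in\mathcal{F}^K$ according to $\mu^K$, and choose
$Z\in\{0,1\}^K$ and $i\in\{1,\dots,K\}$ uniformly, all independently. Put
$X_j=U_j^{Z_j}$ and $Y_j=U_j^{1-Z_j}$ for all $j$. Then $X$ and $Y$ are
independent with distribution $\mu^K$. Let $R=Q[c(X),X,i]$, and let $\Pi$ be
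$\Pi^1$ or $\Pi^2$. We claim that
\begin{equation}\label{eq:swap}
\big|\Pr[R\text{ has }\Pi_{X_i}]-\Pr[R\text{ has }\Pi_{Y_i}]\big|\leq12\theta.
\end{equation}

Condition on $U^0$, $U^1$ and the value $c$ of $c(X)$. Then $Z$ has some entropy
$K-d$, and the expectation of $d$ over the conditioning is at most $r$, because
$c(X)$ takes at most $2^r$ values. Consider a set of clauses with heads in
$W_i$. That all of them are active is a conjunction of conditions on single
components $X_j$ with $j\neq i$. Each of these is true, false, or a literal in
$Z_j$. So the conjunction is either false or a term not containing $Z_i$, and we
obtain a pool of at most $T$ terms. For $b\in\{0,1\}$, the statement that
$Q[c,X,i]$ has $\Pi_{U_i^b}$ is a disjunction $D_i^b$ of such terms. The
difference between the indicators of the two events in (\ref{eq:swap}) is
$$(-1)^{Z_i}\big(D_i^0(Z)-D_i^1(Z)\big).$$
By two applications of Lemma \ref{lem:predict}, its conditional expectation is
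at most $12((d+1)\log T/K)^{1/3}$ in absolute value. Averaging over the
conditioning and using concavity proves (\ref{eq:swap}).

Since $X_i$ is always a model of $R$, it follows that $Y_i$ is a model of $R$
with probability at least $1-24\theta$. Finally, $Y_i$ has distribution $\mu$
and is independent of $(X,i)$, so some value of $R$ is as required.
\qed
\end{proof}

To apply this theorem, we need our examples to stay hard when a constant
fraction of their models may be lost.

\begin{lemma}\label{lem:average}
Fix a direction. For each integer $L\geq2$ there are a program of size
$O(L\log L)$ and a distribution $\mu$ on its source models with the following
property. Every program over the same atoms whose target models have
$\mu$-measure at least $7/8$ has more than $2^L$ clauses.
\end{lemma}

\begin{proof}
We take $h=1$, so that $\lambda=2$ and each block is its own only majority. In
both cases $\mu$ spreads weight $1/2$ uniformly over a family of long sets, and
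weight $1/2$ uniformly over a family of short sets. A program $Q$ as in the
statement has at least $3/4$ of each family as target models.

(Case i) If the source is the maxstable semantics, take $P_1(1,p)$ with the
least $p\geq8$ such that $p^2>2L$, and use all long and all short sets. The size
is $O(L)$. By Lemma \ref{lem:one}, $Q$ has at least
$\frac34\,2^{3p^2/4-p}\geq2^{p^2/2}>2^L$ clauses.

(Case ii) If the source is the stable semantics, take $P_2(1,t,\ell,t)$ with
$t=\lceil4\log\ell\rceil$. Its size and its number $m$ of atoms are
$O(\ell\log\ell)$. So we can choose $\ell=O(L)$ with $\ell\geq2L+2$ and
$\ell^2>8m/3$. Number the groups $G_1,\dots,G_t$, and let $\mathcal{W}_j$
contain all groups except $G_j$. We use the $(j,\mathcal{W}_j)$-long sets for
all $j$, and the $\ell^t$ short sets with $E_j$ in $G_j$ for all $j$.

At least a fraction $3/(4m)$ of these short sets are blocked at one atom $a$.
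Let $b_j$ be the number of blocks of $G_j$ which they use. These blocks are
rigid for $a$, $j$ and $\mathcal{W}_j$, and
$\prod_j(b_j/\ell)\geq3/(4m)$. For at least $t/2$ indices $j$, at least half of
the $(j,\mathcal{W}_j)$-long sets are maxstable models of $Q$. For all but at
most one index $j$, all $(j,\mathcal{W}_j)$-long sets contain $a$. So at least
$t/2-1$ indices have both properties. If $b_j\leq\ell/2$ for all of these, the
product would be at most $2^{1-t/2}\leq2/\ell^2<3/(4m)$. Hence one of them has
$b_j>\ell/2$, and Lemma \ref{lem:two} gives more than $2^{\ell/2-1}\geq2^L$
clauses.
\qed
\end{proof}

\begin{theorem}\label{theo:new}
Fix a direction. For all integers $r\geq1$ and $L\geq2$ there is a program of
size $O(rL^3\log^2L)$ such that each of its weak translations with at most $r$
new atoms has more than $2^L$ clauses.
\end{theorem}

\begin{proof}
Take the program of Lemma \ref{lem:average}, say with $m=O(L\log L)$ atoms, and
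form the union of $K=192^3(r+1)m(L+1)$ disjoint copies. Its size is as claimed.
Since $\GL$ and $\CGL$ act on the copies separately, every choice of one source
model in each copy is a source model of the union. Suppose that some weak
translation has at most $r$ new atoms and at most $s=2^L$ clauses. Then Theorem
\ref{theo:elim} applies to the target semantics with $\theta\leq1/192$, and
yields a program which contradicts Lemma \ref{lem:average}.
\qed
\end{proof}

\begin{corollary}\label{cor:new}
Fix a direction and constants $0<\varepsilon<1$ and $c\geq1$. For all
sufficiently large $S$, each of the following holds for some program of size at
most $S$.
\begin{enumerate}[(i)]
\item Every weak translation with at most $S^{1-\varepsilon}$ new atoms has more
than $2^{S^{\varepsilon/4}}$ clauses.
\item Every weak translation with at most $S^c$ clauses has
$\Omega\big(S/(\log^3S\,(\log\log S)^2)\big)$ new atoms, where the implied
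constant depends on $c$.
\end{enumerate}
\end{corollary}

\begin{proof}
In Theorem \ref{theo:new}, take $L=\lceil S^{\varepsilon/4}\rceil$ for (i) and
$L=\lceil c\log S\rceil$ for (ii), and take $r$ as large as the size bound
permits.
\qed
\end{proof}

So the number of new atoms in Proposition \ref{prop:standard}(ii) is optimal up
to logarithmic factors. We also obtain a statement in which maxstable models do
not occur.

\begin{corollary}\label{cor:tight}
The lower bounds of Corollaries \ref{cor:same} and \ref{cor:new} hold for weak
translations of normal programs into tight normal programs, when both are read
under the stable semantics.
\end{corollary}

\begin{proof}
The stable models of a tight program are its maxstable models.
\qed
\end{proof}

\section{Complementation}\label{sec:dual}

A duality between the two semantics would map each model to its complement,
since the complement of a least fixed point is the greatest fixed point of the
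dual operator. Dualizing a program, however, produces bodies which are
conjunctions of disjunctions, and multiplying them out can take exponential
space. The following result shows that no other method over the same atoms
avoids an exponential cost, even for negative programs. It makes precise the
reservation about duality in \cite{Hit05}.

\begin{theorem}\label{theo:dual}
Fix $t\geq2$. For infinitely many $n$ there is a negative program $P$ with $n$
atoms and size $O(n^{t+1})$ with the following property. Let $Q$ be a program
over the same atoms. If the complements of the stable models of $P$ are all
stable models of $Q$, or are all maxstable models of $Q$, then $Q$ has
$2^{\Omega(n^{1-1/t})}$ clauses.
\end{theorem}

\begin{proof}
Arrange $n=2t\ell$ atoms in $t$ rows of $\ell\geq2$ pairs. A \emph{short set}
now consists of one whole pair from each row. A \emph{$j$-long set} consists of
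one atom from each pair in row $j$ and all atoms of the other rows. For each set
$C$ obtained by adding one further atom to a short set, and each $a\in C$, let
$P$ contain $a\gets\lnot(C\setminus\{a\})$. A short or long set $I$ contains no
such $C$, whereas $I\cup\{a\}$ contains one for each $a\notin I$. So the reduct
of $P$ by the complement of $I$ consists of the facts $a\notin I$, and this
complement is stable.

Suppose that all short and long sets are stable models of $Q$. Each $1$-long set
has a clause $a\gets\lnot N$ as in Lemma \ref{lem:first}(i), and $N$ lies in row
$1$. Every pair of that row which avoids $a$ belongs to a short set which avoids
$a$, and so meets $N$. The clause thus serves at most two $1$-long sets, and $Q$
has at least $2^{\ell-1}$ clauses.

Suppose instead that all short and long sets are maxstable models of $Q$. At
least $\ell^t/n$ short sets are blocked at one atom $a$. In some row $j$ they
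use $b\geq\ell n^{-1/t}$ different pairs. At least half of the $j$-long sets
contain $a$, and each of these avoids the negative body $N$ of some clause with
head $a$. Such an $N$ lies in row $j$, so it meets each of the $b$ pairs. It is
therefore avoided by at most a fraction $2^{-b}$ of the $j$-long sets, and $Q$
has at least $2^{b-1}$ clauses.
\qed
\end{proof}

\section{Related Work}

The maxstable semantics and its two characterizations are taken from
\cite{Hit05}, where questions of size are not considered. We know of no earlier
published lower bound on the size of translations between it and the stable
semantics. The comparison of formalisms by succinctness was developed by Gogic,
Kautz, Papadimitriou and Selman \cite{GKPS95}.

Two results on the stable semantics are closest to ours. Lifschitz and Razborov
\cite{LR06} showed that normal programs have no equivalent propositional
formulas of polynomial size over the same atoms, assuming
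$\mathrm{P}\not\subseteq\mathrm{NC}^1/\mathrm{poly}$. Janhunen \cite{Jan06}
showed that positive body atoms cannot be removed by a faithful and modular
translation, and gave a non-modular translation of size $O(S\log S)$ based on
binary level numbers. Corollary \ref{cor:tight} needs neither a complexity
assumption nor modularity, and it allows almost linearly many new atoms. It does
not settle the problem of \cite{LR06} unconditionally, because our targets are
normal programs, and the passage from clauses to a program in Proposition
\ref{prop:standard} spends a new atom on every variable.

Several of our tools come from complexity theory. The proof of Lemma
\ref{lem:predict}, our variant of the result of \cite{MW19}, uses the random
order from the satisfiability coding lemma of Paturi, Pudl\'ak and Zane
\cite{PPZ99}. Its treatment of wide terms follows the idea of Schuler's width
reduction \cite{Sch05}. Theorem \ref{theo:upper} is an application of the same
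kind as the bound on isolated solutions in \cite{PPZ99}. The density increment
in Lemma \ref{lem:density} resembles the projection step of Raz and McKenzie
\cite{RM99}.

\section{Conclusions and Further Work}

For finite ground normal programs, preferring truth and preferring falsehood
describe the same families of models, but either choice can be exponentially
more concise than the other. In the worst case, the two obvious translations are
close to optimal: listing the models when no new atoms are allowed, and encoding
a level mapping when the size is to be polynomial.

Two gaps remain. Corollary \ref{cor:same}(ii) and Theorem \ref{theo:upper}
differ by a factor $\log\log n$ in the second-order term, and Corollary
\ref{cor:new}(ii) and Proposition \ref{prop:standard}(ii) differ by a
polylogarithmic factor. Our arguments also depend on the syntax of normal
programs. With choice rules or double negation, Lemma \ref{lem:first} is no
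longer available, and the cost of translation in those languages is left open.

\end{document}
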